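\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}

\title{Anticipating Performativity Without Observing Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictions can change the outcomes they predict. Existing methods for measuring this effect require the predictions to be recorded, and in addition require randomization or structural assumptions on the outcome. We show that the effect can be estimated from one deployment of a deterministic model, with no access to its predictions, to the model, or to the algorithm that trained it. The analyst needs the historical data, the record of its random train/test split, and later covariates and outcomes. The causal mechanism may be nonseparable and may depend arbitrarily on the covariates. For a task with $d$ effective parameters and $N$ training examples, one explicit estimator recovers the average $k$th derivative of the outcome in the prediction whenever $d\gg N^{k/(k+1)}$. It does so for every accurate learning algorithm, on average over a small random perturbation of an arbitrary task. We prove a matching minimax lower bound, and show that below the threshold estimation is impossible even with logged predictions. Consequently, when $d=N^\gamma$, a model update of size $\Delta$ can be anticipated up to an error of exact order $\Delta^{\lceil\gamma/(1-\gamma)\rceil}$, whether or not predictions were recorded.
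\end{abstract}

\section{Introduction}

A lender that scores its applicants also prices their loans by the score, and the price changes who defaults. Predictions with such an influence are called performative \citep{perdomo}. To plan a model update, or to audit the influence of a model \citep{power}, one needs to understand the causal mechanism
\[
\cM_Y(x,\hat y)=\E[Y\mid X=x,\ \mathrm{do}(\hat Y=\hat y)].
\]

\citet{mdw} asked when this mechanism can be learned from observational data, and described two obstacles. First, the prediction is the treatment, so it appears that it has to be recorded. They draw this as their main practical lesson, and note that few public datasets contain such records. Second, recording is not enough. A deterministic model assigns a single prediction to each $x$, so the effect of the prediction is confounded with the effect of $x$. They overcome the second obstacle by randomizing predictions, or by assuming that $\cM_Y$ is additively separable and restricting its dependence on $x$.

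Both obstacles arise when the deployed model is viewed as a fixed function. But a model is trained on a random part of the available data, and the population has no reason to resemble that part more than the rest unless the model acts on it. We show that this resemblance determines the size and the shape of the performative effect, even when the model is entirely hidden.

\subsection{Our work}

We consider an analyst who holds a training set of about $N$ examples, a holdout set split from it at random, and $n$ pairs $(X,Y)$ collected after deployment. The learning task has $d$ effective parameters. Outcomes may have drifted arbitrarily between the two rounds of data collection.

\paragraph{Treating the split as an experiment.}
The coin flips behind the split have a known law. By reweighting them, the analyst can simulate a training set in which individuals like $x$ had higher odds of a positive label. An accurate learner would have given them a correspondingly higher prediction. Accuracy thus tells us how the experiment moves a treatment that we never see.

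\paragraph{Establishing identifiability for every learner.}
The split moves the predictions by about $\sqrt{d/N}$, and the unknown errors of the learner can be far larger. Our main result, Theorem~\ref{thm:main}, shows that these errors cannot conceal or distort the experiment. We estimate weighted averages of $\partial_{\hat y}^k\cM_Y$ with root mean squared error of order
\begin{equation}\label{eq:intro}
\Big(\frac Nd\Big)^{k/2}\Big(\frac1{\sqrt d}+\frac1{\sqrt n}\Big)+\frac{\eps}{\rho^k}.
\end{equation}
Here $\eps$ is the error of the learner, and $\rho$ is the size of a random perturbation of the task, for example $1/\sqrt{\log d}$. With this choice, $\eps=N^{-0.01}$ already makes the last term vanish for every $k$. Nothing else is assumed about how the learner works. It may be discontinuous, differentially private, or designed to defeat the analyst.

\paragraph{The value of observing predictions.}
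Every term in \eqref{eq:intro} is necessary (Theorem~\ref{thm:lower}). Handing the analyst the predictions, the model and the learning algorithm can remove at most the last one. With $d=N^\gamma$ and an accurate learner, the best possible error in anticipating an update of size $\Delta$ is therefore the same with and without logs (Corollary~\ref{cor:update}):
\begin{center}
\begin{tabular}{lll}
dimension & what can be estimated & limiting error\\\hline
$\gamma\le 1/2$ & no performative effect & $\Delta$\\
$1/2<\gamma\le 2/3$ & marginal effects & $\Delta^2$\\
$2/3<\gamma\le 3/4$ & marginal effects and curvature & $\Delta^3$\\
$\frac{k}{k+1}<\gamma\le\frac{k+1}{k+2}$ & the first $k$ derivatives & $\Delta^{k+1}$
\end{tabular}
\end{center}

\subsection{Broader context and related work}

\citet{survey} survey performative prediction. To our knowledge, earlier methods for estimating the causal effect of predictions either set the predictions or observe them. \citet{wager} add noise to a live predictor, and \citet{kim} and \citet{gower} use randomly assigned predictions. \citet{mdw} use logs and separability. \citet{cheng} show that exogenous shocks, passed through a responsive deterministic platform, can replace randomization. Their argument is the closest to ours in spirit. It uses observed platform actions, additive dynamics and independent rollouts, whereas we have one hidden model and a general mechanism. Estimation error has also served as a source of exogenous variation in economics \citep{oh} and in regression discontinuity designs \citep{eckles}, again with an observed treatment.

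That an accurate estimator must correlate with its own sampling noise is classical. It underlies the convolution theorem \citep{hajek}, fingerprinting and tracing attacks \citep{bun,dwork,peter}, and the score attack of \citet{cai}. We borrow from this literature the pairing of an exponential tilt \citep[see also][]{lyu} with integration by parts against a prior. Random inclusion in the training set is used for privacy auditing by \citet{steinke}, and the scale $N\asymp d^2$ also appears in replicable estimation \citep{hopkins}. Tracing arguments bound from below a correlation with an observed output. We need to determine its value, at every order, after the output has passed through an unknown nonlinear mechanism. Our tool is the exact second-moment formula \eqref{eq:shift}, whose first-order case is a relative of the second-order Stein identity of \citet{bellec}.

\section{The causal force of the training sample}

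\subsection{Prediction as a hidden mediator}

Let $P$ be any distribution of covariates $x\in\cX$ and binary labels, coded as $y=\pm\frac12$, with finite log-odds $\lambda(x)$. Let $\mu$ be the distribution of covariates after deployment. Neither is known to the analyst. The analyst knows a feature map $\phi:\cX\to\R^p$ with $\|\phi(x)\|=1$, and we write $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$.

\begin{assumption}[effective dimension]\label{ass:dim}
For some $d\ge3$, both $\int\phi\phi^\top\dd\mu$ and $\int\phi\phi^\top\dd P$ are at most $I/d$ in the semidefinite order.
\end{assumption}

Indicators of $d$ groups of equal size satisfy this assumption. So do the normalized features of a well-conditioned logistic model, with $d$ proportional to $p$. It is in force throughout, and we write $\Lambda=N/d$. The features define a family of \emph{tasks},
\[
P_\theta(\mathrm dx,\mathrm dy)=e^{y\langle\theta,\phi(x)\rangle}P(\mathrm dx,\mathrm dy),\qquad\theta\in\R^p .
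\]
These are finite measures with log-odds $\lambda_\theta=\lambda+\langle\theta,\phi\rangle$.

The \emph{archive} is a Poisson sample with intensity $2NP_\theta$, that is, an i.i.d.\ sample of Poisson size. Fair coins split it into a training set $S$ and a holdout set $S'$. Given $\theta$, these are independent Poisson samples with intensity $NP_\theta$. A \emph{learner} maps $S$, and possibly an independent random seed, to a deterministic predictor $f:\cX\to\R$ of the log-odds. It may be any measurable map and may depend on $P$. Once $f$ is deployed, we draw $n$ conditionally i.i.d.\ observations
\begin{equation}\label{eq:sem}
X\sim\mu,\qquad \hat Y=f(X),\qquad Y=\cM_Y(X,\hat Y)+\xi ,
\end{equation}
where $\xi$ has conditional mean zero and conditional variance at most one. The outcome $Y$ is real valued and need not be the variable that $f$ was trained to predict. The mechanism may depend on the task $\theta$, but not on the archive or the seed.

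Equation \eqref{eq:sem} is the causal model of \citet{mdw}. We have added the training step, and our analyst sees only $S$, $S'$ and the pairs $(X_j,Y_j)$.

\subsection{Implications for reweighting}

For $v\in\R^p$ let $t_v(x,y)=e^{y\langle v,\phi(x)\rangle}-1$ and
\begin{equation}\label{eq:W}
W_v=\prod_{z\in S}\big(1+t_v(z)\big)\prod_{z\in S'}\big(1-t_v(z)\big).
\end{equation}
For $\|v\|\le1$ this is positive. It is the likelihood ratio of a biased split that sends $z$ to the training set with probability $(1+t_v(z))/2$. Write $\E_\theta$ for expectation under task $\theta$. A standard change of measure gives the following identities.

\begin{lemma}[Reweighting the split]\label{lem:weights}
Let $\|v\|,\|v'\|\le1$, and let $F\ge0$ be a function of $S$ and the seed. Then
\[
\E_\theta[W_vF]=\E_{\theta+v}[F],\qquad
\E_\theta[W_vW_{v'}F]=\exp\Big(2N\int t_vt_{v'}\dd P_\theta\Big)\,\E_{\theta+v+v'}[F].
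\]
\end{lemma}

The choice $v=s\phi(x)$ raises the log-odds at $x$ by exactly $s$ in the data that the learner sees. The population that responds to the predictions stays as it is.

\section{Identifying the causal effect of unobserved predictions}

\subsection{Challenges for identifiability}

\citet[Proposition~3]{mdw} observe that $\cM_Y(x,\hat y)$ and the non-performative mechanism $\cM_Y(x,f(x))$ produce the same data. The second mechanism is built from the realized $f$, so it depends on the coin flips. This is why their result leaves room for ours.

Two difficulties remain. Lemma~\ref{lem:weights} averages over training sets, while only one model is ever deployed. Moreover, we do not know how the learner reacts to a change in its data. We first address the former difficulty under a pointwise accuracy condition, and then turn to general learners. All proofs are in Appendix~\ref{app:proofs}.

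\subsection{Identifiability from pointwise accuracy}

Fix a task. Since $P$ is arbitrary, we may take $\theta=0$.

\begin{proposition}[Every task]\label{prop:every}
Suppose that $|Y|\le1$, and that $\cM_Y$ is bounded by one and $1$-Lipschitz in $\hat y$. Let $\delta:\cX\to[-\Delta,\Delta]$ with $\Delta\le1$, and let
$\eps_\delta=\int\E_{\delta(x)\phi(x)}|f(x)-\lambda(x)-\delta(x)|\dd\mu(x)$. Then
\[
\E_0\bigg|\frac1n\sum_{j=1}^nW_{\delta(X_j)\phi(X_j)}Y_j-\int\cM_Y\big(x,\lambda(x)+\delta(x)\big)\dd\mu\bigg|
\le\eps_\delta+e^{\Lambda\Delta^2/2}\Big(\frac1{\sqrt d}+\frac1{\sqrt n}\Big).
\]
\end{proposition}

One deployment suffices because the weights of different individuals are nearly uncorrelated. For $n\ge d$, the proposition reaches shifts of order $\sqrt{(\log d)/\Lambda}$. It is informative when $\eps_\delta$ is smaller than that, which asks the learner to be nearly optimal at a typical point $x$ on the task tilted at $x$. We now remove this requirement.

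\subsection{Identifiability for arbitrary learners}

We perturb the task slightly, as in smoothed analysis.

\begin{assumption}[smoothed task]\label{ass:prior}
$\theta\sim\mathcal N(0,\rho^2I)$, where $d/N\le\rho^2\le1/\log d$.
\end{assumption}

From now on $\E$ includes the draw of $\theta$. We write $\|Z\|_2=(\E Z^2)^{1/2}$ for random variables and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Put
\[
a(x)=\langle\theta,\phi(x)\rangle,\qquad u(x)=f(x)-\lambda_\theta(x).
\]
Thus the log-odds of each individual are perturbed by $a(x)\sim\mathcal N(0,\rho^2)$. A learner has \emph{error at most $\eps$} if $\E\int u^4\dd\mu\le\eps^4$. For comparison, the learner that ignores its data and outputs $\lambda$ has error $3^{1/4}\rho$.

\begin{definition}[regular mechanism]
A mechanism is \emph{$k$-regular} if
\[
\cM_Y(x,\hat y)=b_\theta(x)+H\big(x,a(x),\hat y-\lambda_\theta(x)\big),
\]
where $\E\|b_\theta\|_\mu^4\le1$, and $H(x,a,u)$ is of class $C^{2k+1}$ in $(a,u)$ with $H(x,a,0)=0$ and $|\partial_a^i\partial_u^jH|\le1$ for $j\ge1$, $i+j\le2k+1$.
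\end{definition}

The baseline $b_\theta$ is the outcome under the prediction $\lambda_\theta$. It may be any measurable function of $x$ and of the whole vector $\theta$, which allows for arbitrary drift and confounding through the task. The response $H$ is smooth in the prediction and in the individual's true risk, and merely measurable in $x$.

For a fixed weight $w:\cX\to[-1,1]$, our target and our estimator are
\begin{align}
\tau_k(w)&=\int w(x)\,\partial_{\hat y}^k\cM_Y\big(x,\lambda_\theta(x)\big)\dd\mu(x),\notag\\
\hat\tau_k(w)&=\frac1n\sum_{j=1}^nw(X_j)D_k(X_j)Y_j,
\qquad D_k(x)=\frac{\mathrm d^k}{\mathrm ds^k}W_{s\phi(x)}\Big|_{s=0}.\label{eq:est}
\end{align}
The estimator uses neither $P$, $\mu$, $\theta$ nor $\rho$. One computes $D_k(x)$ in a single pass over the archive by multiplying truncated power series. Let
\[
r_k=\Lambda^{k/2}\big(d^{-1/2}+n^{-1/2}\big).
\]

\begin{theorem}[Estimation without predictions]\label{thm:main}
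Let $k\ge1$ and let Assumptions~\ref{ass:dim} and~\ref{ass:prior} hold. For every $k$-regular mechanism and every learner with error at most $\eps\le1$,
\[
\|\hat\tau_k(w)-\tau_k(w)\|_2\le C_k\Big(r_k+\frac\eps{\rho^k}\Big),
\]
where $C_k$ depends only on $k$.
\end{theorem}

The weights $D_k$ have size $\Lambda^{k/2}$, so a direct bound on the contribution of the learner's error would be $\eps\Lambda^{k/2}$. This does not vanish even at the parametric rate $\eps\asymp\Lambda^{-1/2}$. The improvement comes from the fact that the learner cannot tell sampling noise from signal. It must follow the signal, and so it must follow the noise by the same amount.

The proof never uses that $\lambda$ is the true log-odds of $P$. A systematic bias of the learner that does not depend on $\theta$ can be absorbed into $\lambda$ at no cost. In the linear model of \citet{mdw}, we can also say what is estimated when the learner is poor.

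\begin{proposition}[Strength of performativity]\label{prop:linear}
In the setting of Theorem~\ref{thm:main} with $k=1$, let $\cM_Y(x,\hat y)=g_\theta(x)+\alpha\hat y$ for a constant $\alpha$. Then
\[
\Big\|\hat\tau_1(1)-\alpha\Big(1+\rho^{-2}\int au\dd\mu\Big)\Big\|_2\le Cr_1 .
\]
\end{proposition}

The variable $\|a\|_\mu^2/\rho^2$ has mean one and variance at most $2/d$. Hence, if $\|u\|_\mu\le0.9\rho$, the factor multiplying $\alpha$ lies in $[0.1,1.9]$ up to $O_P(d^{-1/2})$. Any model that improves on the trivial predictor by a constant factor reveals the sign and order of magnitude of $\alpha$ as $r_1\to0$.

\begin{remark}[Inherited overfitting]
Let $\sigma_i=1$ if the archived example $(x_i,y_i)$ is in $S$, and $\sigma_i=-1$ otherwise. Then
\[
\hat\tau_1(w)=\sum_i\sigma_iy_ih(x_i),\qquad h=\frac1n\sum_jw(X_j)Y_j\,\kappa(X_j,\cdot).
\]
In words, we fit a kernel predictor $h$ to the new data and measure how much better it does on the old training set than on the old holdout set. If the deployment has no effect, $h$ is independent of the coins given the archive. Hoeffding's inequality then bounds the probability of $|\hat\tau_1(w)|>z(\sum_iy_i^2h(x_i)^2)^{1/2}$ by $2e^{-z^2/2}$. This test is valid in finite samples for every task and every learner.
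\end{remark}

\subsection{Hardness with and without predictions}

Our lower bounds concern the \emph{group model}: $\mu$ is uniform on $\cX=\{1,\dots,d\}$, $\phi(x)$ is the $x$th basis vector, $P$ is the product of $\mu$ and a fair label, and $\xi\sim\mathcal N(0,1)$. We keep Assumption~\ref{ass:prior}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
There are positive constants $c_k,d_k$ depending only on $k$, and an absolute constant $C_0$, such that the following holds in the group model when $d\ge d_k$ and $C_0\Lambda^{-1/2}\le\eps\le1$. Consider the largest value of $\|\hat\tau-\tau_k(1)\|_2$ over $k$-regular mechanisms and learners with error at most $\eps$.
\begin{enumerate}
\item[(a)] It is at least $c_k\min\{1,r_k\}$ for every estimator $\hat\tau$, even one that is also given $f$, the learner and $\theta$.
\item[(b)] It is at least $c_k\min\{1,r_k+\eps/\rho^k\}$ for every estimator that sees only $S$, $S'$ and the pairs $(X_j,Y_j)$.
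\end{enumerate}
\end{theorem}

After clipping to $[-1,1]$, the estimator \eqref{eq:est} is therefore minimax optimal in all of $N,d,n,\eps,\rho$. Part (a) holds for the ordinary learner that counts labels within groups, and it persists as $n\to\infty$. The limit on what can be learned comes from having trained only one model.

\begin{remark}[Some tasks must be exceptional]
Let $f^\circ$ be the counting learner of Appendix~\ref{app:lower}, and replace its output by zero whenever $\int(f^\circ)^4\dd\mu\le\eps^4$. This adds at most $\eps$ to its error on every task. At $\theta=0$, Markov's inequality shows that it outputs exactly $\lambda_\theta$ with probability $1-O((\Lambda\eps^2)^{-2})$. The outcomes then carry no information about $H$. Theorem~\ref{thm:main} thus cannot hold for each $\theta$ separately.
\end{remark}

\subsection{Anticipating a model update}

Suppose that the hidden model $f$ is to be replaced by $f+\delta$, for a fixed $\delta:\cX\to[-\Delta,\Delta]$ with $\Delta\le1$. The mean outcome would become $V(\delta)=\int\cM_Y(x,f(x)+\delta(x))\dd\mu$.

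\begin{corollary}[Optimal anticipation]\label{cor:update}
Fix $\gamma\in(0,1)$ and let $k^*=\lceil\gamma/(1-\gamma)\rceil$. Let $N\to\infty$ with $d=\lfloor N^\gamma\rfloor$, $n\ge d$, and $\rho=N^{-o(1)}$ satisfying Assumption~\ref{ass:prior}. For every $k^*$-regular mechanism and every learner with error $N^{-\Omega(1)}$,
\[
\Big\|\sum_{k=0}^{k^*-1}\frac{\hat\tau_k(\delta^k)}{k!}-V(\delta)\Big\|_2\le\frac{\Delta^{k^*}}{k^*!}+o(1).
\]
In the group model with $\delta\equiv\Delta$, every estimator has worst-case error at least $c\Delta^{k^*}-o(1)$, even if it is given $f$ and the learner. Here $c>0$ depends only on $k^*$.
\end{corollary}

Ignoring performativity costs an error of order $\Delta$ \citep[cf.][Proposition~1]{mdw}. Without further structure this cannot be improved when $d\le\sqrt N$. Each threshold $N^{k/(k+1)}$ that the dimension crosses gains one more power of $\Delta$.

\section{Discussion}

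For accurate learners, what can be anticipated is governed by the dimension of the task relative to the size of the training set. This gives a quantitative form to the suggestion of \citet{mdw} that large models help identification.

\subsection{The message for dataset curators}

A dataset without predictions can still reveal performative effects, provided that the data on which the deployed model was trained has been kept together with its random split. The split costs one bit per example to store. An auditor who holds these records needs no access to the model, and a firm cannot evade the audit by its choice of accurate learner.

\subsection{Limitations and extensions}

\paragraph{Access to the training data.}
The holdout set must not influence the model, and $S$ must contain all of the learner's information about $\theta$. Other knowledge, such as pretraining, is allowed through $P$. The split must affect later outcomes only through the model.

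\paragraph{Scope of the estimates.}
We estimate weighted averages of effects. Effects at a single $x$ would require some regularity in $x$. We have not optimized the constants $C_k$ or evaluated the estimator on data, and the higher orders are likely to need very large samples.

\paragraph{Other forms of performativity.}
Like \citet{mdw}, we assume that predictions leave the covariates unchanged. Remark~\ref{rem:marginal} covers the case where the covariates follow the same task-dependent law in both rounds, and Appendix~\ref{app:social} covers spillovers. Strategic changes of covariates remain open.

\appendix

\section{Social influence}\label{app:social}

Let $G$ be a fixed, unknown Markov kernel on $\cX$ that preserves $\mu$. An individual with covariates $x$ is exposed to $Gf(x)=\int f(x')\,G(x,\mathrm dx')$, an average of their own prediction and those of their peers. Suppose that their mean outcome is
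\[
b_\theta(x)+H\big(x,a(x),Gu(x)\big),
\]
with $b_\theta$ and $H$ as in a $k$-regular mechanism. This is a nonlinear population version of the linear-in-means model discussed by \citet{mdw}. Measure homophily by $\omega(x)=\int\kappa(x,x')\,G(x,\mathrm dx')\in[-1,1]$.

\begin{proposition}[Spillovers]\label{prop:social}
In this model, Theorem~\ref{thm:main} holds for the same estimator, with $\tau_k(w)$ replaced by $\int w\,\omega^k\,\partial_u^kH(x,a(x),0)\dd\mu$.
\end{proposition}

The total effect of raising all predictions has $k$th derivative $\int w\,\partial_u^kH(x,a(x),0)\dd\mu$. The estimator recovers it, spillovers included, with an additional error of at most $k\int(1-\omega)\dd\mu$. No knowledge of the network is needed.

\section{Proofs}\label{app:proofs}

Constants $C$ and $c$ are positive and depend only on $k$ and on the order of the moment in question. Assumption~\ref{ass:prior} implies $1\le\rho^{-2}\le\Lambda$.

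\subsection{Proof of Lemma~\ref{lem:weights}}

For a Poisson sample $S$ with finite intensity $m$, conditioning on its size gives
\[
\E F(S)=e^{-m(\cX\times\{\pm1/2\})}\sum_{j\ge0}\frac1{j!}\int F(z_1,\dots,z_j)\dd m^{\otimes j}.
\]
Hence, for bounded $h\ge0$, the expectation of $F\prod_{z\in S}h(z)$ equals $\exp\int(h-1)\dd m$ times the expectation of $F$ under the intensity $hm$. Apply this to $S$ and, with $F=1$, to the independent sample $S'$.

For the first identity, $(1+t_v)P_\theta=P_{\theta+v}$, and the two exponents $\pm N\int t_v\dd P_\theta$ cancel. For the second, $(1+t_v)(1+t_{v'})P_\theta=P_{\theta+v+v'}$, and the two exponents are $N\int(\pm t_v\pm t_{v'}+t_vt_{v'})\dd P_\theta$. They sum to $2N\int t_vt_{v'}\dd P_\theta$. \qed

\medskip
By linearity, the identities extend to signed $F$ whenever either side is absolutely integrable.

\subsection{Auxiliary lemmas}

Call a map $q$ from $\cX$ to a separable Hilbert space \emph{$L$-spread} if $\|q(x)\|\le L$ for all $x$ and $\|\int hq\dd\mu\|\le L\|h\|_\mu/\sqrt d$ for all $h\in L^2(\mu)$. Call a kernel $Q$ \emph{$L$-small} if $Q(x,x')=\langle q(x),q'(x')\rangle$ for two $\sqrt L$-spread maps. In that case $|Q|\le L$ and
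\begin{equation}\label{eq:small}
\Big|\iint h(x)h'(x')Q(x,x')\dd\mu\dd\mu\Big|\le\frac Ld\,\|h\|_\mu\|h'\|_\mu\qquad\text{for all }h,h'.
\end{equation}
Let $J=\max\{1,\,d\,\|\int\phi\phi^\top\dd P_\theta\|_{\rm op}\}$. For $i\ge1$, let $\psi_i(x)\in L^2(P_\theta)$ be the function $(\tilde x,y)\mapsto(y\kappa(x,\tilde x))^i$. It is the $i$th derivative of $t_{s\phi(x)}$ at $s=0$.

\begin{lemma}\label{lem:small}
The kernel $\kappa$ is $1$-small. If $Q$ is $L$-small and $Q'$ is $L'$-small, then $Q+Q'$ is $(L+L')$-small and $QQ'$ is $LL'$-small. The map $\psi_i$ is $2^{-i}\sqrt{J/d}$-spread.
\end{lemma}

\begin{proof}
For a unit vector $e$, Assumption~\ref{ass:dim} gives $|\int h\langle e,\phi\rangle\dd\mu|\le\|h\|_\mu/\sqrt d$, so $\phi$ is $1$-spread. Sums of kernels correspond to direct sums of maps. For products, let $q$ be $A$-spread and let $\|q'(x)\|\le A'$, with coordinates $q'_l$ in an orthonormal basis. Then
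\begin{equation}\label{eq:tensor}
\Big\|\int h\,q\otimes q'\dd\mu\Big\|^2=\sum_l\Big\|\int hq'_l\,q\dd\mu\Big\|^2
\le\frac{A^2}d\sum_l\|hq'_l\|_\mu^2\le\frac{(AA')^2}d\|h\|_\mu^2 .
\end{equation}
Thus $q\otimes q'$ is $AA'$-spread. In particular $\phi^{\otimes i}$ is $1$-spread. Finally, $\psi_i(x)=T_i\phi(x)^{\otimes i}$, where $T_i$ is the adjoint of the map $h\mapsto\int hy^i\phi^{\otimes i}\dd P_\theta$ on $L^2(P_\theta)$. The computation \eqref{eq:tensor}, with $P_\theta$ in place of $\mu$ and $J/d$ in place of $1/d$, gives $\|T_i\|\le2^{-i}\sqrt{J/d}$.
\end{proof}

\begin{lemma}\label{lem:D}
Let $\Lambda\ge1$ and $1\le j\le k$. The kernel $\E_\theta[D_j(x)D_j(x')]$ is $C(J\Lambda)^j$-small, and $\E_\theta D_j(x)^4\le C(J\Lambda)^{2j}$.
\end{lemma}

\begin{proof}
For $|s|\le1$, the first $k$ derivatives of $W_{s\phi(x)}$ are bounded by $C^{1+|S|+|S'|}$. This bound has all moments under $\E_\theta$, so we may differentiate under the expectation. By Lemma~\ref{lem:weights}, the kernel is the derivative $\partial_s^j\partial_{s'}^j$ at the origin of
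$\exp(2N\int t_{s\phi(x)}t_{s'\phi(x')}\dd P_\theta)$.
The exponent vanishes on both axes. Its mixed derivatives are $2N\langle\psi_i(x),\psi_{i'}(x')\rangle$, which are $J\Lambda$-small. By the chain rule, the kernel is a sum of at most $C$ products, each of between one and $j$ such factors. Lemma~\ref{lem:small} gives the first claim.

For the second, put $t_l=t_{s_l\phi(x)}$. The Poisson formula above gives
\[
\E_\theta\prod_{l=1}^4W_{s_l\phi(x)}=\exp\Big(2N\int\Big[\sum_{l<l'}t_lt_{l'}+t_1t_2t_3t_4\Big]\dd P_\theta\Big).
\]
At the origin, the exponent and its first derivatives vanish. Its higher derivatives are bounded by $CN\int\kappa(x,\cdot)^2\dd P_\theta\le CJ\Lambda$. A derivative of total order $4j$ of the exponential is thus a sum of at most $C$ products of at most $2j$ such factors.
\end{proof}

\begin{lemma}\label{lem:J}
Under Assumption~\ref{ass:prior}, $\E J^q\le C$ for every $q\ge1$.
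\end{lemma}

\begin{proof}
Since $P_\theta\le e^{|a|/2}P$ and $\|\phi\|=1$, for every $T>0$ we have
$J\le e^{T/2}+d\int e^{|a|/2}\mathbf 1\{|a|>T\}\dd P$.
Each $a(x)$ is $\mathcal N(0,\rho^2)$. By the Minkowski and Cauchy--Schwarz inequalities, the integral has $L^q$ norm at most
\[
\big(\E e^{q|a(x)|}\big)^{1/(2q)}\Pr\big(|a(x)|>T\big)^{1/(2q)}\le Ce^{-T^2/(4q\rho^2)}.
\]
For $T=2\sqrt q$ this is $Ce^{-1/\rho^2}\le C/d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:every}}

Here $J=1$. Write $W(x)=W_{\delta(x)\phi(x)}$ and $m(x)=\cM_Y(x,\lambda(x)+\delta(x))$. By Lemma~\ref{lem:small} and the triangle inequality, the map $x\mapsto t_{\delta(x)\phi(x)}=\sum_{i\ge1}\delta(x)^i\psi_i(x)/i!$ is $(e^{\Delta/2}-1)/\sqrt d$-spread. Since $2(e^{\Delta/2}-1)^2\le\Delta^2$ for $\Delta\le1$, Lemma~\ref{lem:weights} gives $\E_0W(x)=1$ and $\E_0[W(x)W(x')]=e^{Q(x,x')}$ with a $\Lambda\Delta^2$-small kernel $Q$.

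The error has three parts. First, given the archive and $f$, the estimator has mean $\int W\cM_Y(x,f(x))\dd\mu$. Its expected conditional variance is at most $n^{-1}\int\E_0W^2\dd\mu\le e^{\Lambda\Delta^2}/n$. Second, since $W\ge0$, Lemma~\ref{lem:weights} gives
\[
\E_0\int W\,|\cM_Y(x,f(x))-m(x)|\dd\mu\le\int\E_0\big[W(x)\,|f(x)-\lambda(x)-\delta(x)|\big]\dd\mu=\eps_\delta .
\]
Third, by Lemma~\ref{lem:small} and \eqref{eq:small},
\[
\E_0\Big(\int(W-1)m\dd\mu\Big)^2=\sum_{j\ge1}\frac1{j!}\iint m(x)m(x')Q(x,x')^j\dd\mu\dd\mu\le\frac{e^{\Lambda\Delta^2}}d .
\]
The triangle and Jensen inequalities complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: sampling error.}
Given $\theta$, the archive and $f$, the estimator has mean $T=\int wD_k\,\cM_Y(x,f(x))\dd\mu$. Since $|H(x,a,u)|\le|u|$,
\[
\E(\hat\tau_k-T)^2\le\frac1n\,\E\int D_k^2\,(2b_\theta^2+2u^2+1)\dd\mu\le\frac{C\Lambda^k}n .
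\]
For the terms $2b_\theta^2+1$, we conditioned on $\theta$ and used Lemma~\ref{lem:D} together with $\E[J^k(1+\|b_\theta\|_\mu^2)]\le C$. For the term $2u^2$, we used Cauchy--Schwarz with $\E D_k(x)^4\le C\Lambda^{2k}$. Both bounds rely on Lemma~\ref{lem:J}.

\paragraph{Step 2: isolating the learner.}
Let $m_i(x)=\partial_{\hat y}^i\cM_Y(x,\lambda_\theta(x))$, and define
\begin{align*}
R_x(s)&=W_{s\phi(x)}\big[\cM_Y(x,f(x))-\cM_Y(x,\lambda_\theta(x)+s)\big]\\
&=W_{s\phi(x)}\big[H(x,a(x),u(x))-H(x,a(x),s)\big].
\end{align*}
The baseline has cancelled. With $R=\int w(x)R_x^{(k)}(0)\dd\mu$, the Leibniz rule gives
\[
T=\tau_k+\sum_{j=1}^k\binom kj\int wD_j\,m_{k-j}\dd\mu+R .
\]
The functions $m_i$ are determined by $\theta$. By Lemma~\ref{lem:D} and \eqref{eq:small}, the $j$th integral has second moment at most $C\,\E[(J\Lambda)^j\|m_{k-j}\|_\mu^2]/d\le C\Lambda^k/d$. It remains to prove
\begin{equation}\label{eq:goal}
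\E R^2\le C\big(\Lambda^k/d+\eps^2\rho^{-2k}\big).
\end{equation}

\paragraph{Step 3: moving the weights from the data to the task.}
Fix $x,x'$ such that $u(x)$ and $u(x')$ have finite fourth moments. This holds for almost every pair. Put $v=s\phi(x)$, $v'=s'\phi(x')$ and $\kappa=\kappa(x,x')$, and define
\begin{align*}
\ell_x(s)&=\exp\big((s\,a(x)-s^2/2)/\rho^2\big),\\
\Gamma(s,s')&=2N\int t_{-v}t_{-v'}\dd P_\theta-ss'\kappa/\rho^2,\\
e_x(s,h)&=\int_0^{u(x)+h}\partial_uH\big(x,\,a(x)-s-h,\,s+r\big)\dd r .
\end{align*}
We claim that
\begin{equation}\label{eq:shift}
\E\big[R_x^{(k)}(0)R_{x'}^{(k)}(0)\big]
=\E\Big[\partial_s^k\partial_{s'}^k\Big(\ell_x(s)\,\ell_{x'}(s')\,e^{\Gamma(s,s')}\,e_x(s,\kappa s')\,e_{x'}(s',\kappa s)\Big)\Big|_{s=s'=0}\Big].
\end{equation}
No derivative of the learner appears in this formula.

To prove it, write $R_x(s)R_{x'}(s')=W_vW_{v'}F_\theta(f)$, where $F_\theta(f)$ is the product of the two brackets. Let $\nu$ be the density of $\theta$, and let $\chi$ be a smooth function of compact support. Lemma~\ref{lem:weights}, followed by the substitution $\theta\mapsto\theta-v-v'$, gives for $|s|,|s'|\le1$
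\[
\E[\chi(\theta)R_x(s)R_{x'}(s')]
=\int(\chi\nu)(\theta-v-v')\exp\Big(2N\int t_vt_{v'}\dd P_{\theta-v-v'}\Big)\E_\theta\big[F_{\theta-v-v'}(f)\big]\dd\theta .
\]
We simplify the factors in turn.
\begin{itemize}
\item The Gaussian density satisfies $\nu(\theta-v-v')=\nu(\theta)\ell_x(s)\ell_{x'}(s')e^{-ss'\kappa/\rho^2}$.
\item Since $t_v\,e^{-y\langle v,\phi\rangle}=-t_{-v}$, we have $\int t_vt_{v'}\dd P_{\theta-v-v'}=\int t_{-v}t_{-v'}\dd P_\theta$.
\item With $f$ held fixed, the substitution lowers $a(x)$ by $s+\kappa s'$ and raises $u(x)$ by the same amount. The bracket for $x$ becomes $e_x(s,\kappa s')$, and the bracket for $x'$ becomes $e_{x'}(s',\kappa s)$.
\end{itemize}
Therefore
\[
\E[\chi(\theta)R_x(s)R_{x'}(s')]=\E\big[\chi(\theta-v-v')\,\ell_x(s)\ell_{x'}(s')\,e^{\Gamma(s,s')}\,e_x(s,\kappa s')\,e_{x'}(s',\kappa s)\big].
\]
On both sides $\theta$ ranges over a compact set. There the integrands and their derivatives are dominated by a multiple of $C^{|S|+|S'|}(1+|u(x)|)(1+|u(x')|)$, which is integrable over that set. We may thus apply $\partial_s^k\partial_{s'}^k$ at the origin under both expectations.

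Now take $\chi(\theta)=\chi_0(\theta/M)$ with $\chi_0=1$ near zero, and let $M\to\infty$. Then $\chi\to1$ boundedly, and its derivatives tend to zero uniformly. On the left, $|R_x^{(k)}(0)|\le C(1+|u(x)|)\sum_{j\le k}|D_j(x)|$ is square integrable. On the right, the other factors are bounded at the origin by a polynomial in $J,|a(x)|,|a(x')|$ times $(1+|u(x)|)(1+|u(x')|)$, which is integrable. Dominated convergence gives \eqref{eq:shift}.

\paragraph{Step 4: bounding the terms.}
We record three facts about the derivatives at the origin.
\begin{enumerate}
\item[(i)] $\ell_x^{(i)}(0)=\rho^{-i}\mathrm{He}_i(a(x)/\rho)$, where $\mathrm{He}_i$ is the $i$th Hermite polynomial and $a(x)/\rho$ is standard normal.
\item[(ii)] $\Gamma$ vanishes on both axes. Its mixed derivatives are $2J\Lambda$-small kernels in $(x,x')$, by Lemma~\ref{lem:small} and $\rho^{-2}\le\Lambda$.
\item[(iii)] For $j,l\le k$, differentiating the integral that defines $e_x$ gives $|\partial_s^j\partial_h^le_x(0,0)|\le C(1+|u(x)|)$. For $l=0$ there is no boundary term, and $|\partial_s^je_x(0,0)|\le C|u(x)|$.
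\end{enumerate}
By the product and chain rules, the derivative in \eqref{eq:shift} is a sum of at most $C$ terms $A(x)A'(x')Q(x,x')$, where
\[
A(x)=\ell_x^{(i)}(0)\,\partial_s^j\partial_h^le_x(0,0),\qquad
A'(x')=\ell_{x'}^{(i')}(0)\,\partial_s^{j'}\partial_h^{l'}e_{x'}(0,0),
\]
and $Q$ is $\kappa^{l+l'}$ times a product of $m\ge0$ mixed derivatives of $\Gamma$. Each mixed derivative uses at least one differentiation in each variable, so $i+m\le k$ and $i'+m\le k$. To obtain $\E R^2$, we multiply each term by $w(x)w(x')$, integrate over $x,x'$, and take expectations. There are two cases.

If $l+l'+m\ge1$, then $Q$ is $C(J\Lambda)^m$-small. Inequality \eqref{eq:small} holds for all pairs of functions, so it applies to every realization of $A$ and $A'$, however they depend on the data. The term contributes at most
\[
\frac{C\Lambda^m}d\,\E\big[J^m\|A\|_\mu\|A'\|_\mu\big]\le\frac{C\Lambda^m\rho^{-i-i'}}d\le\frac{C\Lambda^k}d .
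\]
The first inequality uses Cauchy--Schwarz and
\[
\E\int J^m\mathrm{He}_i(a/\rho)^2(1+|u|)^2\dd\mu
\le\Big(\E\int J^{2m}\mathrm{He}_i(a/\rho)^4\dd\mu\Big)^{1/2}\Big(\E\int(1+|u|)^4\dd\mu\Big)^{1/2}\le C .
\]
The second uses $\rho^{-2}\le\Lambda$ and $m+(i+i')/2\le k$.

If $l=l'=m=0$, then $Q=1$ and $|A|\le C\rho^{-k}|\mathrm{He}_i(a/\rho)|\,|u|$. Cauchy--Schwarz gives $\E\|A\|_\mu^2\le C\rho^{-2k}\eps^2$, and likewise for $A'$. The term contributes at most $C\rho^{-2k}\eps^2$. This proves \eqref{eq:goal} and the theorem. \qed

\begin{remark}[The same covariate law in both rounds]\label{rem:marginal}
Let $\mu$ be the covariate marginal of $P$ and let $|b_\theta|\le1$. Suppose that the $X_j$ are drawn from, and $\tau_k$ is defined with, the normalized marginal of $P_\theta$. Its density with respect to $\mu$ is $q(x,a(x))/Z_\theta$, where $q(x,a)=\E_P[e^{ya}\mid x]$. We have $q\ge e^{-|a|/2}$ and $|\partial_a^iq|\le e^{|a|/2}$, so $Z_\theta$ and $1/Z_\theta$ have bounded moments of every order. The proof applies to $Z_\theta(\hat\tau_k-\tau_k)$, with $qb_\theta$ and $qH$ in Steps 2--4. The additional factors $e^{|a|/2}$ and $Z_\theta$ are functions of $\theta$ with bounded moments and are absorbed in the same way as $J$. Dividing by $Z_\theta$ and using Cauchy--Schwarz gives the bound of Theorem~\ref{thm:main} for $\E|\hat\tau_k-\tau_k|$.
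\end{remark}

\subsection{Proof of Proposition~\ref{prop:linear}}

Here $H=\alpha u$ with $|\alpha|\le1$, so $e_x(s,h)=\alpha(u(x)+h)$. Let $B=\alpha\rho^{-2}\int au\dd\mu$. By Steps 1 and 2, it suffices to show that $\E(R-B)^2\le C\Lambda/d$. In Step 4, the only nonzero term with $l=l'=m=0$ has $i=i'=1$, and it integrates to $B^2$. Hence $\E R^2=\E B^2+O(\Lambda/d)$. The argument of Step 3, applied with the first identity of Lemma~\ref{lem:weights}, gives
\begin{align*}
\E\big[R_x'(0)\,a(x')u(x')\big]
&=\alpha\,\E\Big[\partial_s\Big(\ell_x(s)\,u(x)\,\big(a(x')-\kappa s\big)\big(u(x')+\kappa s\big)\Big)\Big|_{s=0}\Big]\\
&=\alpha\rho^{-2}\,\E\big[a(x)u(x)a(x')u(x')\big]+\alpha\kappa\,\E\big[u(x)\big(a(x')-u(x')\big)\big].
\end{align*}
Multiply by $\alpha\rho^{-2}$ and integrate. By \eqref{eq:small}, $\E[RB]=\E B^2+O(\rho^{-2}/d)$. Expanding $\E(R-B)^2$ and using $\rho^{-2}\le\Lambda$ completes the proof. \qed

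\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The counting learner.}
In the group model $\lambda_\theta(x)=a(x)=\theta_x$. The numbers $N_x^\pm$ of positive and negative training examples in group $x$ are Poisson with means $\frac\Lambda2e^{\pm\theta_x/2}$. Let $f^\circ(x)=\log\frac{N_x^++1}{N_x^-+1}$. We show that for every integer $q\ge1$,
\begin{equation}\label{eq:count}
\E|f^\circ(x)-\theta_x|^q\le C\Lambda^{-q/2}.
\end{equation}
Let $Z$ be Poisson with mean $m$. The logarithmic mean exceeds the geometric mean, so $|\log\frac{Z+1}m|\le|Z+1-m|/\sqrt{m(Z+1)}$. Moreover $\E|Z+1-m|^{2q}\le C(1+m)^q$, and
\[
\E(Z+1)^{-q}\le q!\;\E\frac1{(Z+1)\cdots(Z+q)}\le q!\,m^{-q}.
\]
By Cauchy--Schwarz, $\log\frac{Z+1}m$ has $L^q$ norm at most $C(m^{-1}+m^{-1/2})$. Hence $\E_\theta|f^\circ(x)-\theta_x|^q\le Ce^{q|\theta_x|/2}\Lambda^{-q/2}$, and averaging over $\theta$ gives \eqref{eq:count}. Choose $C_0$ so that $f^\circ$ has error at most $\eps/2$. Below, $\zeta(t)=\sin^kt$. It has bounded derivatives, $|\zeta(t)|\le|t|^k$, and $\zeta^{(k)}(0)=k!$.

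\paragraph{Part (a).}
Let $\mathsf h^2=\int(\sqrt{p_0}-\sqrt{p_1})^2$ denote squared Hellinger distance. It is subadditive over products, does not increase under data processing, and is at most the Kullback--Leibler divergence. If two laws satisfy $\mathsf h\le1/2$ and their targets differ by $g$, then every estimator has root mean squared error at least $g/4$ under one of them \citep[Chapter~2]{tsybakov}.

Use the learner $f^\circ$. Draw the baseline values $b(x)$ independently of each other and of everything else, with density $\cos^2(\pi t/2)$ on $[-1,1]$. Compare $H=0$ with $H=\beta\zeta(u)$. For $0<\beta\le c$, every realization is a $k$-regular mechanism, so the worst-case risk is at least the risk averaged over $b$. The targets are $0$ and $\beta k!$.

The variables $(\theta,S,S',f)$ have the same law under both hypotheses, so $\mathsf h^2$ is the mean of its conditional value given them. We bound it in two ways. First, the new sample is generated from the vector of group means, which is $b$ or $b+\beta\zeta(u)$. The square root of the density of $b(x)$ has a derivative of squared $L^2$ norm $\pi^2/4$. A shift by $t$ therefore costs at most $\pi^2t^2/4$, and $\mathsf h^2\le C\beta^2d\,\E\|\zeta(u)\|_\mu^2$. Second, reveal $b$ as well. The Kullback--Leibler divergence of the Gaussian observations gives $\mathsf h^2\le\frac12\beta^2n\,\E\|\zeta(u)\|_\mu^2$. By \eqref{eq:count},
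\[
\mathsf h^2\le C\beta^2\min\{d,n\}\Lambda^{-k}\le C\beta^2/r_k^2 .
\]
Taking $\beta=c\min\{1,r_k\}$ with $c$ small proves (a).

\paragraph{Part (b).}
In view of (a), it suffices to prove the bound $c\min\{1,\eps/\rho^k\}$. Compare the two scenarios
\begin{align*}
f&=f^\circ, & \cM_Y(x,\hat y)&=\tfrac12\big(\hat y+\beta\zeta(\hat y)-a(x)\big),\\
f&=f^\circ+\beta\zeta(f^\circ), & \cM_Y(x,\hat y)&=\tfrac12\big(\hat y-a(x)\big).
\end{align*}
They give the same value of $\cM_Y(x,f(x))$, and hence the same joint law of $\theta$ and the observed data. The first has $b_\theta=\frac\beta2\zeta(a)$ and $H=\frac12(u+\beta\zeta(a+u)-\beta\zeta(a))$. The second has $b_\theta=0$ and $H=u/2$. Both are $k$-regular for $\beta\le c$.

By \eqref{eq:count} and $\Lambda^{-1/2}\le\rho$, we have $\E|f^\circ(x)|^{4k}\le C\rho^{4k}$. The second learner thus has error at most $\eps/2+C\beta\rho^k$. This is at most $\eps$ for $\beta=c\min\{1,\eps/\rho^k\}$. The two targets differ by $\frac\beta2\int\zeta^{(k)}(a)\dd\mu$. Its mean is at least $\frac\beta2(k!-C\rho)\ge\beta/4$ for $d\ge d_k$, because $\rho^2\le1/\log d$. By the triangle inequality, every estimator has error at least $\beta/8$ in one of the scenarios. \qed

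\subsection{Proof of Corollary~\ref{cor:update}}

The mechanism is $1$-Lipschitz in $\hat y$, and its derivative of order $k^*$ is bounded by one. Replacing $f$ by $\lambda_\theta$ and applying Taylor's theorem gives
\[
\Big|V(\delta)-\sum_{k<k^*}\frac{\tau_k(\delta^k)}{k!}\Big|\le\|u\|_\mu+\frac{\Delta^{k^*}}{k^*!}.
\]
Since $D_0=1$, the estimator $\hat\tau_0(1)$ is the sample mean, and its error is at most $\eps+C/\sqrt n$. For $1\le k<k^*$ we have $k(1-\gamma)<\gamma$, so $r_k\to0$. Also $\eps/\rho^k\to0$. Theorem~\ref{thm:main} gives the upper bound.

For the lower bound, $k^*(1-\gamma)\ge\gamma$ implies $r_{k^*}\ge1$. The two hypotheses in part (a) above, with $k=k^*$, therefore satisfy $\mathsf h\le1/2$ for a constant $\beta>0$. Under them, $V(\Delta)$ equals $\int b\dd\mu$ and $\int b\dd\mu+\beta\int\zeta(u+\Delta)\dd\mu$, respectively. Since $\|\int b\dd\mu\|_2\le d^{-1/2}$ and $\E\|u\|_\mu^2\to0$, these converge in $L^2$ to $0$ and $\beta\sin^{k^*}\Delta$. Every estimator thus has error at least $\frac\beta4(\Delta/2)^{k^*}-o(1)$ under one of them. \qed

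\subsection{Proof of Proposition~\ref{prop:social}}

We follow the proof of Theorem~\ref{thm:main}. Since $G$ preserves $\mu$, Jensen's inequality gives $\E\int(Gu)^4\dd\mu\le\eps^4$ and shows that $G\phi$ is $1$-spread. Hence $\bar\kappa(x,x')=\langle G\phi(x),\phi(x')\rangle$ is $1$-small, and $\bar\kappa(x,x)=\omega(x)$. Step 1 is unchanged, with $Gu$ in place of $u$. In Step 2 take
\[
R_x(s)=W_{s\phi(x)}\big[H(x,a(x),Gu(x))-H(x,a(x),\omega(x)s)\big],
\]
so that $m_0=b_\theta$ and $m_i=\omega^i\partial_u^iH(x,a(x),0)$ for $i\ge1$. The substitution in Step 3 raises $Gu(x)$ by $\omega(x)s+\bar\kappa(x,x')s'$. The factor $e_x(s,\kappa s')$ is therefore replaced by
\[
\int_0^{Gu(x)+\bar\kappa(x,x')s'}\partial_uH\big(x,\,a(x)-s-\kappa s',\,\omega(x)s+r\big)\dd r,
\]
and symmetrically for $x'$. Each derivative of this factor in $s'$ produces one of the $1$-small kernels $\kappa$ and $\bar\kappa$. Its derivatives in $s$ alone are bounded by $C|Gu(x)|$ at the origin. The two cases of Step 4 now apply as before. \qed

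\end{document}
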